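\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prob}[thm]{Problem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}

\title{Quasi-variational inequalities with observation costs: a short proof of well-posedness and penalty convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Reisinger and Tam on the quasi-variational inequalities (QVIs) arising from Markov decision processes with observation costs. The setting has finitely many states and actions, and a monotone operator which has finite stencils, is equicontinuous and is bounded at zero. For non-negative costs, the QVI and each of its penalised and truncated versions are solved by their least supersolutions. When the truncation is by forced inspection, the sets of supersolutions are nested, and one observation gives both monotone limits in the theorem. For positive costs, a scaling argument gives uniqueness of bounded solutions. If the truncated solutions are extended by zero, as in the original statement, we prove the same conclusions except for monotonicity in the truncation time, which we show can fail.
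\end{abstract}

\section{Introduction}

In this article, we give a short proof of the main theorem of Reisinger and Tam \cite[Theorem 3.13]{RT}. The theorem asserts that a class of discrete quasi-variational inequalities (QVIs) is well-posed, and that the solution can be reached from below by penalisation and truncation.

Control problems in which information has to be bought have a long history; see for instance \cite{AF,Wi}. In the observation cost model of \cite{RT}, a Markov chain has transition matrices $P_a$, rewards $r$ and discount factor $\gamma\in(0,1)$. The controller pays $c_{\mathrm{obs}}>0$ to see the state, and may change the action only on doing so. Let $x$ be the state last seen, $a$ the current action and $n$ the age of the observation. The value function then satisfies
\begin{equation}\label{eq:ocm}
\min\Big\{ v^n_{a,x}-\gamma v^{n+1}_{a,x}-(P_a^n r_a)_x,\ \ v^n_{a,x}-\big(P_a^n\,\overline{\gamma v^1+r}\big)_x+c_{\mathrm{obs}}\Big\}=0,
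\end{equation}
where the bar denotes the maximum over actions. The theorem concerns the following abstraction of \eqref{eq:ocm}. Throughout, $\X$ and $A$ are finite sets, $\N=\{1,2,\ldots\}$, the cost $c\in\R^{\X\times A}$ is non-negative, and the matrices $Q_n\in\R^{\X\times\X}$ have non-negative entries and row sums at most one. We write $c>0$ if every entry of $c$ is positive.

\begin{prob}\label{prob:qvi}
Determine a bounded $u=(u_a)_{a\in A}:\N\times\X\to\R^A$ such that, for all $n$, $x$ and $a$,
\begin{equation}\label{eq:qvi}
\min\big\{F_a(n,x,u(n,x),u_a),\ u_a(n,x)-\M u(n,x)\big\}=0,
\end{equation}
where
\[
\M u(n,x)=\sum_{y\in\X}Q_n(x,y)\max_{b\in A}\big(u_b(1,y)-c_{b,y}\big).
\]
\end{prob}

\begin{ass}\label{ass}
The following hold, with $\phi$ and $\psi$ ranging over bounded real functions on $\N\times\X$.
\begin{enumerate}
\item There is $\beta>0$ such that, if $\phi\le\psi$ and $r,s\in\R^A$ satisfy $\theta\coloneqq r_a-s_a=\max_b(r_b-s_b)\ge0$, then
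\[
F_a(n,x,r,\phi+\theta)-F_a(n,x,s,\psi)\ge\beta\theta\quad\text{for all }(n,x).
\]
\item For each $a$ and $\phi$, the maps $r\mapsto F_a(n,x,r,\phi)$ are uniformly continuous on bounded sets, uniformly in $(n,x)$. Also, $\|F(0)\|\coloneqq\sup_{n,x,a}|F_a(n,x,0,0)|<\infty$.
\item $F_a(n,x,r,\phi)$ depends on $\phi$ only through its restriction to a finite set $\Omega_{n,x}$, the \emph{stencil}.
\end{enumerate}
\end{ass}

These are Assumptions 3.2 and 3.12 of \cite{RT}. We read the boundedness assumed there as uniform in $n$. The proof in \cite{RT} uses it in this form, and the theorem is false otherwise (Example~\ref{ex:bounded}).

The only earlier proof known to us is the one in \cite{RT}, which builds on the work of Reisinger and Zhang \cite{RZ} on interconnected obstacles. For uniqueness, it follows a chain of maximising indices until the chain closes into a loop. For existence, it invokes \cite[Theorem 2.5]{RZ}, where the penalised equation is mollified, the Jacobians are shown to be non-singular, a global inversion theorem is applied, and the mollification is removed by compactness. Two separate arguments then pass to the limit in the equations, first in the penalty parameter and then in the truncation time.

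Our proof simplifies each of these steps:
\begin{itemize}
\item Existence, for all the problems at once, comes from taking the infimum of the supersolutions. No smoothing, inversion theorem or fixed point theorem is needed.
\item Both limits follow from the fact that the least elements of decreasing closed sets increase to the least element of the intersection. The complementarity condition never has to be passed to a limit.
\item Uniqueness comes from comparing a subsolution with $\lambda v$, where $v$ is a supersolution and $\lambda$ is slightly less than one. The supremum need not be attained, and no chain of indices appears.
\end{itemize}

The ingredients are classical, and our contribution is their arrangement for this problem. Taking the infimum of supersolutions is Perron's method \cite{Is87}; its closest discrete form is Tamir's least element theorem for complementarity problems \cite{Ta}. Limits of penalised problems are identified with smallest supersolutions in the theory of backward stochastic equations \cite{Pe}, and order methods are combined with penalisation for elliptic QVIs in \cite{AHRW}. The scaling belongs to a family of convexity arguments from impulse control \cite{La,Is93}. A version of it is used in \cite[Section 3]{RZ} for concave $F$, whereas here continuity suffices. The comparison argument for a finite penalty is that of \cite[Proposition 2.2]{RZ}. We prove everything that we use.

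One clause of the original statement needs correcting. It extends the truncated solutions by zero and asserts that they converge from below, which is impossible if the solution is negative. We obtain monotone convergence on the whole domain by continuing the boundary condition $u=\M u$ of \cite{RT} beyond the truncation time. We also treat the extension by zero, for which we prove every other assertion of the theorem.

Section~\ref{sec:form} defines the approximating problems, and Section~\ref{sec:proof} proves the theorem. Section~\ref{sec:zero} completes the treatment of the extension by zero and contains the counterexamples.

\subsection{Notation}

Let $\B$ be the space of bounded real functions on $I=\N\times\X\times A$, with the pointwise order and the supremum norm. We always write $i=(n,x,a)$, and $e_i$ is the indicator function of $\{i\}$. For $u\in\B$, let $u^1$ be its restriction to $n=1$, and put
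\[
u_i=u_a(n,x),\qquad F_i(u)=F_a(n,x,u(n,x),u_a),\qquad \M_iu=\M u(n,x).
\]
Taking maxima over actions and applying $Q_n$ shows that, for $\lambda>0$ and $\theta\ge0$,
\begin{equation}\label{eq:M}
u^1-c\le\lambda(v^1-c)+\theta\quad\Longrightarrow\quad \M u\le\lambda\M v+\theta .
\end{equation}
Finally, with $e_a$ the $a$-th unit vector of $\R^A$, let
\[
\omega_u(\varepsilon)=\sup_{i\in I,\ |t|\le\varepsilon}\big|F_a(n,x,u(n,x)+te_a,u_a)-F_i(u)\big| .
\]
By Assumption~\ref{ass}(2), $\omega_u(\varepsilon)\to0=\omega_u(0)$ as $\varepsilon\downarrow0$. Dividing $[-\varepsilon,\varepsilon]$ into short intervals shows that $\omega_u(\varepsilon)$ is finite for every $\varepsilon$.

\section{Problem formulation}\label{sec:form}

Fix a continuous non-decreasing penalty function $\pi:\R\to\R$ which vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. For each truncation time $N\ge2$, fix a possibly empty set $Z_N\subset\{N,N+1,\ldots\}$ of times at which the solution is set to zero. At all other times $n\ge N$, an inspection is forced. We exclude $N=1$, since $u=\M u$ has no solution at $n=1$ when $Q_1$ is stochastic and $c>0$.

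\begin{prob}\label{prob:all}
Given $\rho\in[0,\infty]$ and an integer $N\ge2$, determine $u\in\B$ with $H^{\rho,N}(u)=0$, where
\begin{equation}\label{eq:H}
H^{\rho,N}_i(u)=
\begin{cases}
F_i(u)-\rho\,\pi(\M_iu-u_i), & n<N,\ \rho<\infty,\\
\min\{F_i(u),\ u_i-\M_iu\}, & n<N,\ \rho=\infty,\\
u_i-\M_iu, & n\ge N,\ n\notin Z_N,\\
u_i, & n\in Z_N.
\end{cases}
\end{equation}
\end{prob}

This is the \emph{penalised problem} if $\rho<\infty$, and the \emph{truncated QVI} if $\rho=\infty$. Both are finite-dimensional, because the values at times $n\ge N$ are explicit functions of $u^1$. We also admit the pair $(\rho,N)=(\infty,\infty)$, for which \eqref{eq:H} gives Problem~\ref{prob:qvi}.

\begin{rem}
The sets $Z_N$ serve only to cover the possible conventions at once, and the reader may take them to be empty. Both $Z_N=\varnothing$ and $Z_N=\{n>N\}$ impose the boundary condition $u=\M u$ at time $N$ from \cite[Problem 3.6]{RT}; the second choice then extends the solution by zero. The penalised equation \cite[Problem 3.9]{RT} is printed without a boundary condition. If none is imposed and the missing values are taken to be zero, one obtains $Z_N=\{n\ge N\}$, with $N$ shifted by one.
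\end{rem}

Denote the set of supersolutions by
\[
S^{\rho,N}=\{v\in\B: H^{\rho,N}(v)\ge0\}.
\]
The condition $F_i(v)\ge\rho\,\pi(\M_iv-v_i)$ becomes stronger as $\rho$ grows. It holds for all finite $\rho$ exactly when $F_i(v)\ge0$ and $v_i\ge\M_iv$. Hence, for finite $N$,
\begin{equation}\label{eq:nest1}
S^{\rho,N}\text{ decreases in }\rho,\qquad \bigcap_{\rho<\infty}S^{\rho,N}=S^{\infty,N}.
\end{equation}
If every $Z_N$ is empty, then $v\in S^{\infty,N}$ means that $v\ge\M v$ everywhere and $F_i(v)\ge0$ for $n<N$. In that case,
\begin{equation}\label{eq:nest2}
S^{\infty,N}\text{ decreases in }N,\qquad \bigcap_{N<\infty}S^{\infty,N}=S^{\infty,\infty}.
\end{equation}

\section{Comparison principle and least supersolutions}\label{sec:proof}

In this section, Assumption~\ref{ass} is in force and $H=H^{\rho,N}$ is any of the operators above, including $H^{\infty,\infty}$. We begin with an inequality which expresses both the monotonicity and the continuity of $F$.

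\begin{lemma}\label{lem:F}
Let $u,v\in\B$ and $\theta\ge0$ satisfy $u\le v+\theta$. For $i\in I$ and $\varepsilon=v_i+\theta-u_i$, we have
\begin{equation}\label{eq:F}
F_i(u)-F_i(v)\ge\beta\theta-\min\{\omega_u(\varepsilon),\omega_v(\varepsilon)\}.
\end{equation}
Moreover, $H$ has the following properties on $\B$:
\begin{enumerate}
\item[(a)] if $u\le v$ and $u_i=v_i$, then $H_i(u)\ge H_i(v)$;
\item[(b)] each $H_i$ is continuous under pointwise convergence.
\end{enumerate}
\end{lemma}

\begin{proof}
For \eqref{eq:F}, apply Assumption~\ref{ass}(1) with $\phi=u_a-\theta$ and $\psi=v_a$, taking for $(r,s)$ each of the pairs $(u(n,x)+\varepsilon e_a,\,v(n,x))$ and $(u(n,x),\,v(n,x)-\varepsilon e_a)$. The case $\theta=\varepsilon=0$, together with $\M u\le\M v$, gives (a).

For arbitrary $u,v\in\B$, using \eqref{eq:F} in both directions with $\theta=\|u-v\|$ gives $|F_i(u)-F_i(v)|\le\omega_u(2\|u-v\|)$. So $H_i$ is continuous in norm. It depends on only finitely many coordinates, and (b) follows.
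\end{proof}

\begin{prop}\label{prop:comp}
Suppose that $\rho<\infty$ or $c>0$. If $u,v\in\B$ satisfy $H(u)\le0\le H(v)$, then $u\le v$.
\end{prop}

\begin{proof}
First let $\rho<\infty$, and let $\theta$ be the maximum of $(u_i-v_i)^+$ over the finitely many indices with $n<N$. Then $\M u\le\M v+\theta$ by \eqref{eq:M}, so the last two lines of \eqref{eq:H} extend $u\le v+\theta$ to all of $I$. If $\theta>0$, take $i$ with $n<N$ and $u_i-v_i=\theta$. There $\M_iu-u_i\le\M_iv-v_i$, so \eqref{eq:F} gives $H_i(u)-H_i(v)\ge\beta\theta>0$, a contradiction.

Now let $\rho=\infty$ and $c>0$, and suppose that $\theta\coloneqq\sup(u-v)>0$. For $\lambda\in(0,1)$, put
\[
m_\lambda=\sup(u-\lambda v)-(1-\lambda)\min c,
\]
and choose $i=i(\lambda)$ with $u_i-\lambda v_i>m_\lambda$. Since $v$ is bounded, both $m_\lambda$ and $u_i-v_i$ tend to $\theta$ as $\lambda\uparrow1$. By \eqref{eq:F}, we can therefore fix $\lambda$ such that $m_\lambda\ge0$ and
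\[
u_i>v_i,\qquad F_i(u)>F_i(v).
\]
The definition of $m_\lambda$ gives $u^1-c\le\lambda(v^1-c)+m_\lambda$. Hence $\M u\le\lambda\M v+m_\lambda$ by \eqref{eq:M}, and so
\[
u_i-\M_iu>\lambda(v_i-\M_iv).
\]
Whichever of the last three lines of \eqref{eq:H} applies at $i$, these strict inequalities and $H_i(v)\ge0$ give $H_i(u)>0$, a contradiction.
\end{proof}

Next, we construct the solutions. This requires only $c\ge0$.

\begin{lemma}\label{lem:least}
The set $S=S^{\rho,N}$ has a least element $w$. It satisfies $H(w)=0$, and $\|w\|$ is bounded independently of $\rho$, $N$ and $Z_N$.
\end{lemma}

\begin{proof}
Let $K=\big(\|F(0)\|+\omega_0(\|c\|)\big)/\beta$. Define $z_i=-K$ for $n=1$ and $z_i=-K-\|c\|$ for $n\ge2$. Applying \eqref{eq:F} with $(u,v,\theta)=(K,0,K)$ and $(0,z,K+\|c\|)$ gives
\[
F_i(K)\ge F_i(0)+\beta K\ge0,\qquad F_i(z)\le F_i(0)-\beta K+\omega_0(\|c\|)\le0 .
\]
Also $\M K\le K$ and $\M z\ge-K-\|c\|$. Thus $K\in S$, and $H^{0,N}(z)\le0$ for every finite $N$ and every choice of $Z_N$. Each $v\in S$ belongs to $S^{0,N}$ or, if $N=\infty$, to the set $S^{0,2}$ formed with $Z_2=\varnothing$. So $v\ge z$ by Proposition~\ref{prop:comp}, and the pointwise infimum $w$ of $S$ satisfies $z\le w\le K$.

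Fix $i$. For $v\in S$, Lemma~\ref{lem:F}(a) gives
\[
H_i\big(w+(v_i-w_i)e_i\big)\ge H_i(v)\ge0 .
\]
Letting $v_i\to w_i$, we obtain $H_i(w)\ge0$. Hence $w\in S$.

If $H_i(w)>0$ for some $i$, then $H_i(w-te_i)>0$ for small $t>0$. For $j\ne i$, Lemma~\ref{lem:F}(a) gives $H_j(w-te_i)\ge H_j(w)\ge0$. Then $w-te_i\in S$, contrary to the definition of $w$.
\end{proof}

The theorem now follows from the nesting of the sets of supersolutions.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $c\ge0$.
\begin{enumerate}
\item[(i)] For $0\le\rho<\infty$ and $2\le N<\infty$, the penalised problem has a unique solution $u^{\rho,N}$.
\item[(ii)] The truncated QVI and the QVI \eqref{eq:qvi} have least bounded solutions $u^N$ and $u$ respectively. If $c>0$, these are their only bounded solutions.
\item[(iii)] As $\rho\to\infty$, $u^{\rho,N}\uparrow u^N$ pointwise.
\item[(iv)] If every $Z_N$ is empty, then $u^N\uparrow u$ pointwise as $N\to\infty$.
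\end{enumerate}
\end{thm}

\begin{proof}
Let $u^{\rho,N}$, $u^N$ and $u$ be the least elements of $S^{\rho,N}$, $S^{\infty,N}$ and $S^{\infty,\infty}$. Lemma~\ref{lem:least} and Proposition~\ref{prop:comp} give (i) and (ii).

For (iii) and (iv), let $(S_t)$ be the decreasing family in \eqref{eq:nest1} or in \eqref{eq:nest2}. Let $w_t$ be the least element of $S_t$, and $w$ that of $\bigcap_tS_t$. By inclusion, $w_t$ is non-decreasing in $t$ and $w_t\le w$. So $w_t\uparrow w_*$ for some $w_*\in\B$ with $w_*\le w$. For each $s$, we have $w_t\in S_s$ whenever $t\ge s$, and hence $w_*\in S_s$ by Lemma~\ref{lem:F}(b). Thus $w_*\in\bigcap_sS_s$, which gives $w_*\ge w$.
\end{proof}

\begin{rem}
Uniqueness can fail for $c=0$: if $F_i(u)=u_i$ and each $Q_n$ is stochastic, every non-negative constant solves \eqref{eq:qvi}. The least solution, however, always depends continuously on $F$. Let $\tilde F$ satisfy Assumption~\ref{ass} with the same $\beta$, and suppose that $|F-\tilde F|\le\eta$. By \eqref{eq:M} and \eqref{eq:F}, $u+\eta/\beta$ is a supersolution for $\tilde F$. By symmetry, the two least solutions differ by at most $\eta/\beta$.
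\end{rem}

\begin{rem}
The proofs are unchanged if $Q_n$ also depends on $a$. This covers \eqref{eq:ocm}, where $Q_n=\gamma P_a^n$, $\beta=1-\gamma$ and $c=(c_{\mathrm{obs}}-r)/\gamma$. Subtracting a constant $R$ from the rewards lowers the solutions of \eqref{eq:ocm} by $R/(1-\gamma)$, so we may assume that $r\le0$, and then $c>0$.
\end{rem}

\section{Extension by zero}\label{sec:zero}

Parts (i)--(iii) of Theorem~\ref{thm:main} hold for every choice of the sets $Z_N$. In this last section, we consider the limit in $N$ when these sets need not be empty. We keep the notation $u^N$ and $u$ for the least supersolutions.

\begin{prop}\label{prop:zero}
Let Assumption~\ref{ass} hold, and let $c\ge0$.
\begin{enumerate}
\item[(i)] Suppose that $Z_N=\{n>N\}$ and that, as in \eqref{eq:ocm}, $\Omega_{n,x}\subset\{1,\ldots,n+1\}\times\X$ for all $(n,x)$. Then $u^N_i\uparrow u_i$ along $N\ge\max\{n,2\}$.
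\item[(ii)] For arbitrary sets $Z_N$ and arbitrary finite stencils, $u^N\to u$ pointwise.
\end{enumerate}
\end{prop}

\begin{proof}
In (i), the equations at times $n\le N$ involve no later values. By uniqueness, the penalised solutions agree at these times with those for $Z_N=\varnothing$. The claim follows from Theorem~\ref{thm:main}(iii) and (iv).

For (ii), the functions $u^N$ are uniformly bounded on the countable set $I$, so every subsequence has a pointwise convergent subsequence. By Lemma~\ref{lem:F}(b), its limit solves \eqref{eq:qvi}. Hence $\liminf_N u^N\ge u$.

For the reverse inequality, fix $m\in\N$ and $\eta>0$, and choose $\delta>0$ with $\omega_u(\delta)\le\beta\eta$. Take $m=n_0<n_1<\cdots$ such that $\Omega_{n,x}\subset\{1,\ldots,n_{k+1}\}\times\X$ whenever $n\le n_k$. Define
\[
k(n)=\min\{k\ge0:n\le n_k\},\qquad g(n)=\min\{\delta k(n),\|u\|\},\qquad v_i=u_i+\eta+g(n).
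\]
Fix $i$, and let $\theta=\eta+g(n)+\delta$. We have $v\le u+\theta$ at every coordinate on which $F_i$ depends, so \eqref{eq:F} gives
\[
F_i(v)=F_i\big(\min\{v,u+\theta\}\big)\ge F_i(u)+\beta\theta-\omega_u(\delta)\ge0 .
\]
Since $g(1)=0$, we also have $\M v\le\M u+\eta\le v$. Finally, $v_i\ge0$ for all large $n$. Therefore $v\in S^{\infty,N}$ for all large $N$, and then $u^N_i\le v_i=u_i+\eta$ for $n\le m$. As $m$ and $\eta$ were arbitrary, $\limsup_N u^N\le u$.
\end{proof}

We close with the two counterexamples mentioned in the introduction. In both, $\X$ and $A$ are singletons, so that functions are indexed by $n$ alone, and we take $c=1$.

\begin{ex}[Extension by zero is not monotone in general]
Let $Q_n=1$ and
\[
F_n(u)=u_n-\tfrac12u_{n+k}+1,\qquad k\in\{1,2\}.
\]
Assumption~\ref{ass} holds with $\beta=\frac12$, and the bounded solution of \eqref{eq:qvi} is $u\equiv-2$. For $n\in Z_N$ we have $u^N_n=0>u_n$, so the convergence is not from below at those times.

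The failure can reach $n=1$. For $n<N$, the inequality $F_n(u^N)\ge0$ reads $u^N_n+2\ge\frac12(u^N_{n+k}+2)$. Hence $u^N_1>-2$ whenever the first term of $1,1+k,1+2k,\ldots$ that is at least $N$ belongs to $Z_N$. This happens for all even $N$ if $k=2$ and $Z_N=\{n>N\}$, and for all $N$ if $k=1$ and $Z_N=\{n\ge N\}$. So none of the restrictions in Proposition~\ref{prop:zero}(i) can simply be dropped.
\end{ex}

\begin{ex}[The bound on $F(0)$ must be uniform]\label{ex:bounded}
Let $Q_n=0$ and $F_n(u)=u_n-\frac12u_{n+1}-2^n$. All of Assumption~\ref{ass} holds except $\|F(0)\|<\infty$. A solution of the truncated QVI satisfies $u^N_N=0$, and $u^N_n\ge\frac12u^N_{n+1}+2^n$ for $n<N$. Thus $u^N_1\ge2(N-1)$, which has no finite limit.
\end{ex}

\end{document}
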